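# How Long Do Landing Probabilities Remember the Seed's Community?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse PageRank and related Generalized PageRank methods put most of their weight on long random walks. The rationale is that, on a two-block stochastic block model, degree-normalized landing probabilities keep their discriminative power well after the walk has mixed. We ask when this power is finally lost. With two equal communities it never is. With $r\to\infty$ statistically identical communities of size $m$, on $n=rm$ vertices with mean degree $d\ge r\log n$, it is lost abruptly after $(\sqrt2-1)k_*$ steps, where $k_*$ is an explicit multiple of $\sqrt{md\log r}$. Before that point a single seed recovers its community exactly, and after it the recall tends to zero. Inverse PageRank has the same recall threshold. We also locate the lost community in the ranking. After $tk_*$ steps, with $\sqrt2-1<t<\sqrt2$, it is preceded by $r^{1-(t+1/t)^2/8+o(1)}$ other communities, a number that is not monotone in $t$. At $t=\sqrt2$ there is a second transition, beyond which its relative rank has an explicit limit law.

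## 1 Introduction

Seed-expansion (SE) community detection starts from a known vertex and looks for the rest of its community. A standard approach, descended from PageRank [1], runs a random walk from the seed and ranks the vertices by a weighted sum of their $k$-step landing probabilities (LPs), usually divided by the degree. Such a score is called a Generalized PageRank (GPR). Geometric weights give personalized PageRank [2], and Poisson weights give heat-kernel PageRank [3].

The choice of weights has been studied mainly on stochastic block models (SBMs). Kloumann, Ugander and Kleinberg [4] derived geometrically decaying weights from the mean-field values of the LPs. Concentration of personalized PageRank around its mean field was studied in [5, 6]. Li, Chien and Milenkovic [7] then observed that, with two blocks, the noise in the degree-normalized LPs (DNLPs) decays about as fast as the signal, so that long walks remain predictive. This led them to Inverse PageRank (IPR), whose weights $\theta^{-k}$ increase. IPR has to be truncated, and they chose the truncation point empirically. They also reported that, for some values of $\theta$, additional steps can reduce recall on citation networks.

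This suggests a question: *for how many steps does the discriminative power of a DNLP last?* The mean field gives no answer, because it ranks the seed's community first at every step. Related rigorous work gives only positive results. Becchetti et al. [8] analyzed the averaging dynamics on two-block SBMs and on exactly regular models with more blocks. Wang, Baranwal and Fountoulakis [9] proved that centered graph convolutions do not deteriorate with depth for two classes. Their guarantee for more classes requires $k=O(\sqrt d)$. To our knowledge, no threshold for the eventual failure has been identified.

We answer the question for the symmetric SBM with $r$ blocks of size $m$. First, we approximate the DNLPs of all lengths by powers of a single $r\times r$ Gaussian matrix. Second, for $r\to\infty$, we find the sharp number of steps at which exact recovery gives way to vanishing recall. It has order $\sqrt{md\log r}$. Third, we show that IPR has the same recall threshold, and we compute how many vertices must be inspected to find the community afterwards. Fourth, we prove a second transition and determine the limit law of the rank beyond it.

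The cause of the failure is simple. By chance, some communities retain the walk slightly better than others. Their advantage per step has order $(md)^{-1/2}$, but it compounds, and eventually it outweighs the head start of the seed's community.

Several ingredients have precedents. Gaussian fluctuations of finitely many outlier eigenvalues are known for deformed Wigner matrices [10]. The representation of a Gaussian Laplacian through an independent diagonal is used in [11, 12], and Poisson statistics for its extreme eigenvalues are proved in [12, 13]. Our exponent $\varphi$ and our Poisson weights are those of the random energy model [14, 15]. The competition between sites resembles the mean-field parabolic Anderson model [16]. We also use a leave-one-out argument in the manner of [17]. The main new work is a reduction that remains accurate for growing $r$ and polynomially long walks, together with two-sided estimates for the entries of the resulting matrix exponential.

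## 2 Preliminaries

**Landing probabilities and GPRs.** Let $A$ and $D$ be the adjacency and degree matrices of a graph on a set $V$ of $n$ vertices. Write $d_v=\sum_wA_{vw}$, $\mathrm{vol}=\sum_vd_v$ and $W=AD^{-1}$. The $k$-step DNLP of $v$ for the seed $s$ is
$$z_v^{(k)}=\mathrm{vol}\cdot (W^k)_{vs}/d_v .$$
A degree-normalized GPR ranks the vertices by $\sum_j\gamma_jz_v^{(j)}$, where the weights $\gamma_j\ge0$ are deterministic. Ties are broken arbitrarily.

**The block model.** The set $V$ consists of $r\ge2$ blocks of size $m$, and $i(v)$ denotes the block of $v$. Edges are independent, with probability $p$ within blocks and $q$ across blocks. As in [7], loops are allowed. The mean degree and the second mean-field eigenvalue are
$$d=mp+(n-m)q,\qquad \lambda=m(p-q)/d .$$
Throughout the paper, $n\to\infty$ and
$$\lambda\in(0,1)\text{ is fixed},\qquad p\le\tfrac12,\qquad d\ge r\log n,\qquad d/\log n\to\infty .$$
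This permits $r$ up to order $\sqrt{n/\log n}$. We set $L=\log r$ and $\varepsilon=\sqrt{\log n/d}$. Then $\varepsilon\to0$, $\varepsilon\le r^{-1/2}$, $m\ge2\lambda d$, and $r\le m$ for large $n$. The relevant time scale is
$$k_*=\sqrt{\frac{\lambda\, md\log r}{(1-\lambda)\,\bigl(2-\lambda-2(1-\lambda)p\bigr)}} .$$
The seed is uniform on $V$ and independent of everything else. By symmetry, the results also hold for a fixed seed.

**Evaluation metric.** Following [7], the *recall at budget $Q$* is the fraction of the seed's block that lies among the top $Q$ vertices. The default budget is $Q=m$. *Exact recovery* means that the recall equals one. The *rank* $\mathcal R$ is the position of a uniformly chosen member $v^*$ of the seed's block. Thus $\mathbb P(\mathcal R\le Q)$ is the expected recall at budget $Q$.

**Notation.** An event holds w.h.p. if its probability tends to one. Constants $c,C>0$ may depend on $\lambda$ and on other fixed parameters. Unmarked norms are Euclidean or operator norms, and matrix error terms are measured in operator norm. We write $X\prec Y$ if $X=O_{\mathbb P}(r^\delta Y)$ for every $\delta>0$. In $\mathbb R^r$, we let $u=r^{-1/2}\mathbf 1$ and $\Pi=I-uu^T$.

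## 3 A Gaussian Model for Long Walks

For $k\ge1$, the mean-field DNLP equals $1+\lambda^k(r\mathbf 1\{i(v)=i(s)\}-1)$. This formula relies on $\lambda$ being an eigenvalue of multiplicity $r-1$. The random edges split that eigenvalue, and our first lemma describes the splitting. All proofs are in the Supplement.

Let $\mathcal G(r,\beta)$ be the law of a symmetric $r\times r$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $1$ on the diagonal and $\beta^2/r$ off it.

**Lemma 3.1.** There are deterministic $\mu\in[\lambda,\lambda+C\varepsilon^2]$, $\kappa=\Theta(\sqrt{md})$ and $\beta=\Theta(1)$ with the following property. On an extension of the probability space of the graph, there are $B\sim\mathcal G(r,\beta)$, a scalar $g=O_{\mathbb P}(r^{-1/2})$, a symmetric matrix $H$ with $Hu=0$, and vectors $a_v\in u^\perp$ such that, w.h.p., for all $k\ge0$ and all $s,v\in V$,
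$$z_v^{(k)}=1+\frac{\mathrm{vol}}{md}\,\mu^k\Bigl[a_s^T(I+H/\kappa)^ka_v+\Delta^{(k)}_{sv}\Bigr].\tag{1}$$
Moreover:

1. $\|H-\Pi B\Pi-g\Pi\|\prec\varepsilon$.
2. W.h.p., the vectors $\delta_v=a_v-\Pi e_{i(v)}$ satisfy $\max_v\|\delta_v\|\le C\varepsilon$ and $\sum_v\delta_v\delta_v^T\preceq Cm\varepsilon^2I$.
3. W.h.p., the $n\times n$ matrices $\Delta^{(k)}$ satisfy $\|\Delta^{(k)}\|\le Cm(C\varepsilon)^k$ for all $k$.

If $r\to\infty$, then $\kappa\sqrt L=(1+o(1))k_*$.

After $tk_*$ steps, we therefore expect the blocks to be ordered by one row of
$$M(t)=\exp(t\sqrt L\,B).$$
To describe this row, put $x_j=B_{jj}/\sqrt L$ and
$$\varphi(t)=\begin{cases}t^2/2,&0\le t\le\sqrt2,\\ \sqrt2\,t-1,&t\ge\sqrt2,\end{cases}\qquad\qquad \zeta(t)=\frac{\varphi(2t)-1}{2}.$$
Both functions are convex and increasing. A direct check gives $\varphi-\frac12\le\zeta\le\varphi$, with $\zeta(t)<\varphi(t)$ for $t<\sqrt2$.

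**Lemma 3.2.** Let $B\sim\mathcal G(r,\beta)$ with $r\to\infty$ and $\beta=\Theta(1)$. The following hold w.h.p., uniformly for $t$ in any fixed interval $[0,T]$.

1. $M_{11}(t)=r^{\varphi(t)+o(1)}$.
2. $|M_{1j}(t)|\le r^{\max\{tx_j-1/2,\ \zeta(t)\}+o(1)}$ for all $j\ne1$.
3. $\|M(t)\|_F\le r^{1+\zeta(t)+o(1)}$. If $H'$ is a random symmetric matrix with $\|H'-\Pi B\Pi\|\prec r^{-1/2}$, then
$$\|\Pi\exp(t\sqrt L\,H')-M(t)\|_F\le r^{1/2+\zeta(t)+o(1)}.$$

The next lemma shows that the exponent $tx_j-1/2$ is attained, with a positive sign, by many blocks. We state it for mixtures of walk lengths so that it applies to GPRs.

**Lemma 3.3.** In the setting of Lemma 3.2, fix $t>0$ and $x\in(0,\sqrt2)$ with $tx>\varphi(t)$. Let $\nu$ be a deterministic probability measure on $[0,t+o(1)]$ such that $\liminf\nu([t-\delta,\infty))>0$ for every $\delta>0$. Put $M^\nu=\int M(t')\,\nu(dt')$. Then, for every $\delta>0$, w.h.p. at least $r^{1-x^2/2-\delta}$ indices $j\neq1$ satisfy $M^\nu_{1j}\ge r^{tx-1/2-\delta}$.

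## 4 SE Community Detection with Long Walks

### 4.1 The Threshold for DNLPs

The largest $x_j$ is close to $\sqrt2$. For $t<\sqrt2$, the lemmas assign the seed's block the exponent $t^2/2$ and its strongest rival the exponent $\sqrt2\,t-1/2$. These meet at $t=\sqrt2-1$.

**Theorem 4.1.** Let $r\to\infty$, fix $\delta>0$, and rank the vertices by $z^{(k)}$, where $k=k(n)$.

1. If $\log n\le k\le(\sqrt2-1-\delta)k_*$, then exact recovery holds w.h.p.
2. If $k\ge(\sqrt2-1+\delta)k_*$, then the recall tends to zero in probability.

The corresponding statement for fixed $r$ shows why the loss is invisible with two blocks.

**Proposition 4.2.** Fix $r\ge2$ and rank the vertices by $z^{(k)}$, with $k\ge\log n$. The probability of exact recovery tends to $1$ if $k/\sqrt{nd}\to0$, and to $2/r$ if $k/\sqrt{nd}\to\infty$.

### 4.2 Inverse PageRank and Larger Budgets

We call the weights *steep with horizon $k$* if $\gamma_k>0$, $\gamma_j=0$ for $j>k$, and $\gamma_j\lambda^j$ is nondecreasing on $0\le j\le k$. A single DNLP has steep weights. So does IPR, truncated at step $k$, for every $\theta\le\lambda$. This includes the choice $\theta=\lambda$ that [7] uses for SBMs.

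**Theorem 4.3.** Let $r\to\infty$. Consider steep weights with horizon $k$, where $k/k_*\to t\in(0,\infty)$.

1. In probability, the recall tends to $1$ if $t<\sqrt2-1$, and to $0$ if $t>\sqrt2-1$.
2. If $\sqrt2-1<t<\sqrt2$, then w.h.p.
$$\mathcal R=m\,r^{\rho(t)+o(1)},\qquad \rho(t)=1-\frac18\Bigl(t+\frac1t\Bigr)^2 .$$

**Remarks on Theorem 4.3.** The exponent $\rho$ rises from $0$ to $1/2$, which it reaches at $t=1$, and then falls towards $7/16$. Thus, on $1<t<\sqrt2$, a longer walk *improves* the ranking. Informally, the score of the seed's block is fed by walks that visit a retentive block and return. For $t>1$, these walks use blocks that are more retentive than the marginal rivals, so the seed's block gains ground.

### 4.3 The Second Transition

For $t>\sqrt2$, a few exceptional blocks determine almost all scores. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Independently, let $g_1,g_2,\dots$ be i.i.d. standard Gaussians. Write $\bar\Phi$ for the standard Gaussian tail function.

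**Theorem 4.4.** Let $r\to\infty$ and rank the vertices by $z^{(k)}$, where $k/k_*\to t\in(\sqrt2,\infty]$. Then, in distribution,
$$\frac{\mathcal R}{n}\longrightarrow\bar\Phi\left(\frac{\sum_l w_lg_l^2}{\bigl(\sum_lw_l^2g_l^2\bigr)^{1/2}}\right),\qquad w_l=\Bigl(\frac{\Gamma_1}{\Gamma_l}\Bigr)^{t/\sqrt2}.$$
For $t=\infty$ we read $w_l=\mathbf 1\{l=1\}$, and the limit is uniform on $[0,1/2]$.

The exponent of $\mathcal R/m$ therefore jumps from $7/16$ to $1$ at $t=\sqrt2$. For example, with the budget $Q=mr^{0.47}$, the limiting recall of the DNLP takes the values $1,0,1,0$, in this order, as $t$ grows.

## 5 Discussion and Future Directions

The results support the use of long walks advocated in [7] over a polynomially long range, and they identify where that range ends. Several questions remain.

(1) We assume $d\ge r\log n$. When $r\gg d$, the seed has neighbors in only a few blocks, and these blocks may become its first rivals.

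(2) Our blocks have exactly equal sizes, so the edges are the only source of disorder. Unequal sizes split the eigenvalue $\lambda$ already in the mean field and may change both the time scale and the constants.

(3) The statements are asymptotic in $\log r$, and we have not tested them numerically. It would be useful to know the width of the transition window, and whether the same mechanism explains the losses of recall reported in [7].

## References

[1] L. Page, S. Brin, R. Motwani and T. Winograd, "The PageRank citation ranking: Bringing order to the web," Stanford InfoLab, 1999.

[2] R. Andersen, F. Chung and K. Lang, "Local graph partitioning using PageRank vectors," *FOCS*, 2006.

[3] F. Chung, "The heat kernel as the pagerank of a graph," *PNAS*, 2007.

[4] I. Kloumann, J. Ugander and J. Kleinberg, "Block models and personalized PageRank," *PNAS*, 2017.

[5] K. Avrachenkov, A. Kadavankandy and N. Litvak, "Mean field analysis of personalized PageRank with implications for local graph clustering," *J. Stat. Phys.*, 2018.

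[6] F. Chen, Y. Zhang and K. Rohe, "Targeted sampling from massive block model graphs with personalized PageRank," arXiv:1910.12937.

[7] P. Li, E. Chien and O. Milenkovic, "Optimizing generalized PageRank methods for seed-expansion community detection," *NeurIPS*, 2019.

[8] L. Becchetti, A. Clementi, E. Natale, F. Pasquale and L. Trevisan, "Find your place: Simple distributed algorithms for community detection," arXiv:1511.03927.

[9] R. Wang, A. Baranwal and K. Fountoulakis, "Analysis of corrected graph convolutions," *NeurIPS*, 2024.

[10] A. Knowles and J. Yin, "The outliers of a deformed Wigner matrix," *Ann. Probab.*, 2014.

[11] J. Huang and B. Landon, "Spectral statistics of sparse Erdős–Rényi graph Laplacians," *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

[12] A. Campbell, K. Luh, S. O'Rourke, S. Arenas-Velilla and V. Pérez-Abreu, "Extreme eigenvalues of Laplacian random matrices with Gaussian entries," arXiv:2211.17175.

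[13] A. Campbell, K. Luh and S. O'Rourke, "Universality for the extreme eigenvalues of Laplacian random matrices," arXiv:2610.09076.

[14] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Phys. Rev. B*, 1981.

[15] D. Ruelle, "A mathematical reformulation of Derrida's REM and GREM," *Comm. Math. Phys.*, 1987.

[16] K. Fleischmann and S. Molchanov, "Exact asymptotics in a mean field model with random potential," *Probab. Theory Related Fields*, 1990.

[17] E. Abbe, J. Fan, K. Wang and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," *Ann. Statist.*, 2020.

[18] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[19] D. Paulin, L. Mackey and J. Tropp, "Efron–Stein inequalities for random matrices," *Ann. Probab.*, 2016.

[20] S. Bobkov, "Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances," *Probab. Theory Related Fields*, 2018.

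# Supplement

We use Weyl's inequality, eigenvalue interlacing, the Davis–Kahan theorem and standard facts about Gaussian variables. We also use the following three results.

**Matrix Bernstein inequality [18].** Let $X_i$ be independent centered matrices with both dimensions at most $n$. Suppose that $\|X_i\|\le K$, and that $\|\sum\mathbb EX_iX_i^T\|$ and $\|\sum\mathbb EX_i^TX_i\|$ are at most $\sigma^2$. For every $a>0$, with probability at least $1-n^{-a}$,
$$\Bigl\|\sum X_i\Bigr\|\le C_a(\sigma\sqrt{\log n}+K\log n).$$

**Matrix Efron–Stein inequality [19, Theorem 4.2].** Let $F$ be a symmetric matrix-valued function of independent variables, with $\mathbb E\|F\|^2<\infty$. Obtain $F^{(i)}$ by resampling the $i$th variable. Put $\mathcal V=\frac12\sum_i\mathbb E'(F-F^{(i)})^2$, where $\mathbb E'$ averages over the resampling. For every integer $\ell\ge1$,
$$\mathbb E\operatorname{tr}(F-\mathbb EF)^{2\ell}\le(4\ell-2)^\ell\,\mathbb E\operatorname{tr}\mathcal V^\ell .$$

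**Gaussian coupling [20].** Let $S=\sum X_i$ be a sum of independent centered variables, with variance $\sigma^2>0$. Under the quantile coupling with $\tilde S\sim N(0,\sigma^2)$, for every $\ell\ge1$,
$$\mathbb E|S-\tilde S|^\ell\le C_\ell\,\sigma^{-2}\sum\mathbb E|X_i|^{\ell+2}.$$
If $|X_i|\le2$, the right side is at most $2^\ell C_\ell$.

## A Proofs of the Results in Section 3

### A.1 Proof of Lemma 3.1

Let $U$ be the $n\times r$ matrix with entries $U_{vi}=m^{-1/2}\mathbf 1\{i(v)=i\}$. Then $\bar A:=\mathbb EA=dU\Lambda U^T$, where $\Lambda=\lambda\Pi+uu^T$. For an $n\times r$ matrix $Y$, we write $Y_v$ for its row $v$ and $\|Y\|_{2,\infty}=\max_v\|Y_v\|$.

**Step 1: the choice of $\mu$.** For $\mu\in[\lambda,1]$, define
$$E=\frac{A-\bar A-\mu(D-dI)}{\mu d}=\frac1{\mu d}\sum_ey_eT_e .$$
The sum is over unordered pairs and loops, and $y_e=A_e-\mathbb EA_e$. Each $T_e$ is deterministic and symmetric, is supported on the endpoints of $e$, and has norm at most $2$. Since $\sum_e\mathbb Ey_e^2\,T_e^2\preceq4dI$, Bernstein's inequality gives
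$$\|E\|\le C\varepsilon,\qquad \max_v|d_v-d|\le Cd\varepsilon\tag{2}$$
with probability at least $1-n^{-a}$, for any fixed $a$.

Let $\chi(x)=x^2/(1-x)$ on $[-\frac12,\frac12]$, extended continuously by constants. Thus $0\le\chi(x)\le\min\{\frac12,2x^2\}$. Put
$$Z=(I+E+\chi(E))U,\qquad F_2=U^T\chi(E)U,\qquad F=U^TZ=I+U^TEU+F_2 .$$
When $\|E\|\le\frac12$, we have $Z=(I-E)^{-1}U$.

By symmetry among the blocks, $(\mathbb EF_2)\Pi=\varrho(\mu)\Pi$ for a scalar $\varrho(\mu)$. This scalar is continuous in $\mu$, and $0\le\varrho\le C\varepsilon^2$ by (2). By the intermediate value theorem, there is $\mu\in[\lambda,\lambda+C\varepsilon^2]$ with $\mu=\lambda(1+\varrho(\mu))$. We fix this $\mu$. Then
$$(\Lambda F-\mu I)\Pi=\Lambda\Xi,\qquad\text{where }\ \Xi=(F-\mathbb EF)\Pi .\tag{3}$$

**Step 2: row bounds.** We claim that $Y=Z-U$ satisfies
$$\|Y\|\le C\varepsilon,\qquad\|Y\|_{2,\infty}\le C\varepsilon/\sqrt m\tag{4}$$
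with probability at least $1-n^{-a}$, for any fixed $a$. The first bound follows from (2).

For the second, obtain $E^{(v)}$ from $E$ by deleting all terms with $e\ni v$, and define $Z^{(v)}$ from $E^{(v)}$ as above. Bernstein's inequality gives $\|E^{(v)}\|\le C\varepsilon$ for all $v$. As $Z^{(v)}$ is independent of $(y_{vw})_w$, it also gives
$$\Bigl\|\sum_wy_{vw}Z^{(v)}_w\Bigr\|\le Cd\varepsilon\|Z^{(v)}\|_{2,\infty}.$$
Row $v$ of $\mu d(E-E^{(v)})Z^{(v)}$ is $\sum_wy_{vw}(Z^{(v)}_w-\mu Z^{(v)}_v)$. Each other row $w$ is $y_{vw}(Z^{(v)}_v-\mu Z^{(v)}_w)$. Using (2) and $\sum_wy_{vw}^2\le d_v+d$, we obtain
$$\|Z-Z^{(v)}\|_F=\|(I-E)^{-1}(E-E^{(v)})Z^{(v)}\|_F\le C\varepsilon\|Z^{(v)}\|_{2,\infty}.$$
In particular, $\|Z^{(v)}\|_{2,\infty}\le2\|Z\|_{2,\infty}$. Row $v$ of $E^{(v)}$ vanishes, so $Z^{(v)}_v=U_v$. Hence $\|Y\|_{2,\infty}\le C\varepsilon(m^{-1/2}+\|Y\|_{2,\infty})$, which proves (4).

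**Step 3: the nonlinear part of $F$.** Suppose that (2) and (4) hold. Flipping the edge $e$ changes $E$ by $\Theta=\pm T_e/(\mu d)$. By the resolvent identity, it changes $F_2$ by
$$Y^T\Theta Z+U^T\Theta Y+Z^T\Theta(I-E-\Theta)^{-1}\Theta Z .$$
This sum is symmetric, so its square is at most $3\sum X^TX$, where $X$ runs over the three terms. By (4), the square is therefore at most
$$\frac{C}{md^2}\sum_{v\in e}\bigl(\varepsilon^2Z_v^TZ_v+Y_v^TY_v\bigr)$$
in the semidefinite order. Resampling flips $e$ with probability at most $A_e+\mathbb EA_e$. These numbers sum to at most $3d$ over $e\ni v$. Consequently, the Efron–Stein matrix of $F_2$ satisfies
$$\mathcal V\preceq\frac C{md}(\varepsilon^2Z^TZ+Y^TY)\preceq\frac{C\varepsilon^2}{md}I .$$
On the exceptional event, $\|\mathcal V\|\le n^2$. Taking $a=5\ell$ gives $\mathbb E\operatorname{tr}\mathcal V^\ell\le C_\ell\, r(\varepsilon^2/md)^\ell$. Since $\ell$ is arbitrary,
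$$\|F_2-\mathbb EF_2\|\prec\varepsilon/\sqrt{md}.\tag{5}$$

**Step 4: the linear part of $F$.** Put $N=mU^T(A-\bar A)U$ and $\mathcal L_\mu(N)=N-\mu\operatorname{diag}(N\mathbf 1)$. Then $U^TEU=\mathcal L_\mu(N)/(\mu md)$.

The entries $N_{ij}$ with $i\le j$ are independent. Each is a sum of independent centered variables bounded by $2$. The off-diagonal and diagonal variances are, respectively,
$$\sigma_0^2=m^2q(1-q),\qquad\sigma_1^2=(2m^2-m)p(1-p).$$
Couple each entry with a Gaussian $\tilde N_{ij}$ of the same variance. The differences $\hat N_{ij}=N_{ij}-\tilde N_{ij}$ are independent and centered, and each of their moments is bounded.

The Efron–Stein matrix of $\mathcal L_\mu(\hat N)$ is dominated by the diagonal matrix with entries $C\sum_j(\hat N_{ij}^2+\mathbb E\hat N_{ij}^2)$. Hence $\|\mathcal L_\mu(\hat N)\|\prec\sqrt r\le\varepsilon\sqrt{md}$. Standard Gaussian bounds give $\|\tilde N\|+\|\operatorname{diag}(\tilde N\mathbf 1)\|\prec\sqrt{md}$. Together with (5) and $\mu-\lambda=O(\varepsilon^2)$, these bounds yield
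$$\Bigl\|F-\mathbb EF-\frac{\mathcal L_\lambda(\tilde N)}{\lambda md}\Bigr\|\prec\frac{\varepsilon}{\sqrt{md}},\qquad\|\Xi\|\prec\frac1{\sqrt{md}}.\tag{6}$$

We have $p-q\ge\lambda p$ and $1-p-q\ge\lambda/2$, so $\sigma_1^2\ge2\sigma_0^2$ for large $n$. We may thus write $\tilde N=N'+N''$ with independent summands. Here $N'$ belongs to the Gaussian orthogonal ensemble, with off-diagonal variance $\sigma_0^2$, and $N''$ is diagonal, with i.i.d. entries of variance $\sigma_1^2-2\sigma_0^2$.

By orthogonal invariance, $N'\mathbf 1$ is independent of $\Pi N'\Pi$. Its covariance is $\sigma_0^2(rI+\mathbf 1\mathbf 1^T)$. Therefore $\Pi\mathcal L_\lambda(\tilde N)\Pi$ has the law of
$$\Pi\Bigl[N'+(1-\lambda)N''-\lambda\sigma_0\sqrt r\operatorname{diag}(\xi_1,\dots,\xi_r)\Bigr]\Pi-\lambda\sigma_0\xi_0\Pi,$$
where $\xi_0,\dots,\xi_r$ are new independent standard Gaussians. The bracket equals $\sigma B$ with $B\sim\mathcal G(r,\beta)$, where
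$$\sigma^2=2\sigma_0^2+(1-\lambda)^2(\sigma_1^2-2\sigma_0^2)+\lambda^2r\sigma_0^2,\qquad\beta=\sqrt r\,\sigma_0/\sigma .$$
We realize this identity in law on an extended space, and set $g=-\lambda\sigma_0\xi_0/\sigma$ and $\kappa=\lambda md/\sigma$. Then (6) gives
$$\|\kappa\Pi\Xi-\Pi B\Pi-g\Pi\|\prec\varepsilon .\tag{7}$$
Since $r\sigma_0^2=(1-\lambda)(1-q)md$ and $\sigma_1^2\le2md$, the quantities $\kappa,\beta,g$ have the stated orders. If $r\to\infty$, then
$$\sigma^2/(md)=2\lambda(1-\lambda)^2(1-p)+\lambda^2(1-\lambda)+o(1),$$
which gives $\kappa\sqrt L=(1+o(1))k_*$.

**Step 5: the invariant subspace.** The matrix $P=D^{-1}A$ is self-adjoint for the inner product $x^TDy/d$. By (2), $\|D^{-1/2}AD^{-1/2}-U\Lambda U^T\|\le C\varepsilon$. Thus the spectrum of $P$ has three parts: the simple eigenvalue $1$, then $r-1$ eigenvalues equal to $\lambda+O(\varepsilon)$, and the remaining eigenvalues, which are $O(\varepsilon)$. Denote the corresponding spectral projections by $Q_0,Q_1,Q_2$. Their norms are at most $2$.

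The identity $(I-E)Z=U$ reads $(A-\mu D)Z=dU(\Lambda F-\mu I)$. By (2)–(4),
$$(P-\mu)Z\Pi=dD^{-1}U\Lambda\Xi=\lambda Z\Pi\,\Xi+n^{-1/2}\mathbf 1u^T\Xi+O(\varepsilon\|\Xi\|).\tag{8}$$
By (6) and $r\le d$, we have $\|\Xi\|\le m^{-1/2}$ w.h.p.

Apply $Q_2$ to (8). It annihilates $\mathbf 1$, and $P-\mu$ has a bounded inverse on its range. Absorbing the term $\lambda Q_2Z\Pi\,\Xi$, we get $\|Q_2Z\Pi\|\le C\varepsilon/\sqrt m$.

Since $\mathbf 1^TU\Pi=0$, every row of $Q_0Z\Pi$ equals $\mathbf 1^T(DZ-dU)\Pi/\mathrm{vol}$, which has norm at most $C\varepsilon/\sqrt n$. Hence $\Psi_0=Q_1Z\Pi$ satisfies
$$\|\Psi_0-U\Pi\|\le C\varepsilon,\qquad\|\Psi_0-U\Pi\|_{2,\infty}\le C\varepsilon/\sqrt m .\tag{9}$$

Its Gram matrix is $G=\Psi_0^TD\Psi_0/d=\Pi+O(\varepsilon)$. Taking inverses on $u^\perp$, set $\Psi=\Psi_0G^{-1/2}$. This is an isometry from $u^\perp$ onto the range of $Q_1$, and it also satisfies (9). Thus $P\Psi=\Psi K$ for a symmetric $K$ with $Ku=0$. Applying $Q_1$ to (8) gives
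$$K-\mu\Pi=\lambda G^{1/2}\Pi\,\Xi\, G^{-1/2}+O(\varepsilon\|\Xi\|)=\lambda\Pi\,\Xi+O(\varepsilon\|\Xi\|).$$
Define $H=\kappa(K/\mu-\Pi)$ and $a_v=\sqrt m\,\Psi_v^T$. Claim 1 follows from (6) and (7), and claim 2 follows from (9) for $\Psi$.

Finally, $z_v^{(k)}=\mathrm{vol}\,(P^kD^{-1})_{sv}$, and
$$P^kD^{-1}=\frac{\mathbf 1\mathbf 1^T}{\mathrm{vol}}+\frac{\Psi K^k\Psi^T}{d}+P^kQ_2D^{-1}.$$
This is (1) with $\Delta^{(k)}=md\,\mu^{-k}P^kQ_2D^{-1}$, and claim 3 follows. ∎

### A.2 Proof of Lemma 3.2

Write $\tau=t\sqrt L$, and let $X$ be the off-diagonal part of $B$. W.h.p., $\|X\|\le c_0$ for a constant $c_0$, $x_1=o(1)$, and $\max_j|x_j|\le\sqrt2$. Moreover, for each fixed $x\in[0,\sqrt2)$, w.h.p.
$$\#\{j:x_j\ge x\}=r^{1-x^2/2+o(1)}.\tag{10}$$
We have $\varphi(t)=\max_{0\le x\le\sqrt2}(tx-x^2/2)$ and $e^{C\tau}=r^{o(1)}$. Hence (10) and Weyl's inequality give
$$\operatorname{tr}M(t)=r^{1+\varphi(t)+o(1)}.\tag{11}$$

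If $B'$ is symmetric and $\|B'\|\le C\sqrt L$, the function $t\mapsto\log_r(h^Te^{t\sqrt LB'}h)$ is $C$-Lipschitz for every $h\ne0$. The same is true of the trace. It therefore suffices to estimate such quantities at each fixed $t$, since uniformity follows from a finite net.

**A deterministic inequality.** For a unit vector $w$, let $B'$ be the compression of $B$ to $w^\perp$. Put $h=(I-ww^T)Bw$ and $f(\tau)=w^Te^{\tau B}w$. Variation of constants gives
$$(I-ww^T)e^{\tau B}w=\int_0^\tau f(y)\,e^{(\tau-y)B'}h\,dy .\tag{12}$$
It follows that
$$f'(\tau)-(w^TBw)f(\tau)=\int_0^\tau f(y)\,h^Te^{(\tau-y)B'}h\,dy ,$$
and the integrand is nonnegative. Let $b=\max\{1,\|B\|\}$. Evaluate this identity at $\tau+1/b$ and keep only $y\in[0,1/b]$. The left side is at most $2ebf(\tau)$. The right side is at least $e^{-2}b^{-1}h^Te^{\tau B'}h$. Thus
$$h^Te^{\tau B'}h\le2e^3b^2\,w^Te^{\tau B}w .\tag{13}$$

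**Proof of 1.** Take $w=e_j$. Then $h$ is independent of $B'$, and its coordinates in an eigenbasis of $B'$ are i.i.d. $N(0,\beta^2/r)$. W.h.p., their squares are all at most $CL/r$, simultaneously for every $j$.

Let $\eta\ge B_{jj}+c_0+1$. Let $P_\eta$ be the spectral projection of $B$ for $[\eta,\infty)$, and let $Q$ be that of $B'$ for $(\eta-c_0-1,\infty)$. The compression of $B$ to the range of $I-Q$ has all eigenvalues at most $\eta-1$. Also, $(I-Q)BQ=e_jh^TQ$. The Davis–Kahan theorem and interlacing give
$$\|P_\eta e_j\|^2\le\|P_\eta(I-Q)\|^2\le\|Qh\|^2\le\frac{CL}r\,\#\{\text{eigenvalues of }B\text{ above }\eta-c_0-1\}.$$
For $\tau>0$, insert this bound in $(e^{\tau B})_{jj}=\int_{\mathbb R}\tau e^{\tau\eta}\|P_\eta e_j\|^2d\eta$. By (11), for all $j$,
$$M_{jj}(t)\le e^{(c_0+1)\tau}\Bigl(e^{\tau B_{jj}}+\frac{CL}r\operatorname{tr}M(t)\Bigr)\le r^{\max\{tx_j,\,\varphi(t)\}+o(1)}.\tag{14}$$
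Since $x_1=o(1)$, this proves the upper bound.

For the lower bound, take $w=e_1$. The ratio of $h^Te^{\tau B'}h$ to $\beta^2r^{-1}\operatorname{tr}e^{\tau B'}$ is a weighted average of squared standard Gaussians. If this average is at most $1/L$, then at least half of the weight lies on squares that are at most $2/L$. By Markov's inequality, this has probability $O(L^{-1/2})$. Now apply (13), together with (11) for $B'$.

**Proof of 2.** Keep $w=e_1$, and let $f_j(t)=\max\{tx_j-\frac12,\zeta(t)\}$. Given $B'$, the ratio $e_j^Te^{\tau B'}h/\|e^{\tau B'}e_j\|$ has law $N(0,\beta^2/r)$. It is also $C\sqrt L$-Lipschitz in $\tau$. A union bound over $j$ and over a grid of mesh $1/r$ shows that its absolute value is at most $C\sqrt{L/r}$ throughout.

Applying (14) to $B'$ at time $2t$, we get $|e_j^Te^{\tau B'}h|\le r^{f_j(t)+o(1)}$. Hence, by (12) and part 1,
$$|M_{1j}(t)|\le\max_{0\le t'\le t}r^{\varphi(t-t')+f_j(t')+o(1)}.$$
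The function $\varphi(t-t')+f_j(t')$ is convex in $t'$. Its endpoint values are $f_j(t)$ and $\varphi(t)-\frac12\le\zeta(t)$. This proves part 2.

**Proof of 3.** The bound on $\|M(t)\|_F$ is (11) at time $2t$.

The law of $B$ is invariant under conjugation by diagonal sign matrices. So the conditional mean of $u^Te^{2\tau B}u$, given the spectrum, is $r^{-1}\operatorname{tr}e^{2\tau B}$. Put $B_0=\Pi B\Pi$ and $h=\Pi Bu$. Markov's inequality and (13), with $w=u$, give
$$\|e^{\tau B}u\|+\|e^{\tau B_0}h\|\le r^{\varphi(2t)/2+o(1)}.$$
Differentiating $e^{(\tau-y)B_0}\Pi e^{yB}$ in $y$ shows that
$$e^{\tau B}-\Pi e^{\tau B_0}=uu^Te^{\tau B}+\int_0^\tau e^{(\tau-y)B_0}h\,u^Te^{yB}\,dy .$$
As $\varphi$ is convex with $\varphi(0)=0$, it is superadditive. Thus the right side has Frobenius norm at most $r^{\varphi(2t)/2+o(1)}=r^{1/2+\zeta(t)+o(1)}$.

It remains to replace $B_0$ by $H'$. For real $\eta,\eta'$, we have $|e^{\tau\eta}-e^{\tau\eta'}|\le\tau|\eta-\eta'|(e^{\tau\eta}+e^{\tau\eta'})$. Taking matrix entries between eigenvectors of $H'$ and eigenvectors of $B_0$, we deduce
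$$\|e^{\tau H'}-e^{\tau B_0}\|_F\le\tau\|H'-B_0\|\bigl(\|e^{\tau H'}\|_F+\|e^{\tau B_0}\|_F\bigr).$$
By interlacing and Weyl's inequality, both Frobenius norms on the right are at most $r^{1+\zeta(t)+o(1)}$. ∎

### A.3 Proof of Lemma 3.3

Consider $M^\nu_{1j}$ as a function of the single variable $B_{1j}=B_{j1}$. Its derivative is
$$\sqrt L\int\nu(dt')\int_0^{t'}\bigl[M_{11}(y)M_{jj}(t'-y)+M_{1j}(y)M_{1j}(t'-y)\bigr]dy .\tag{15}$$
The inner integral is nonnegative for every symmetric $B$. To see this, symmetrize the first term under $y\leftrightarrow t'-y$, and then use the AM–GM inequality and $M_{1j}^2\le M_{11}M_{jj}$. Thus the function is nondecreasing.

Let $J=\{j\ne1:x_j\ge x\}$, and consider $j\in J$ and $t'$ close to $t$. Jensen's inequality gives $M_{ii}(y)\ge r^{yx_i}$. The range $y\le1/L$ therefore shows that the first term of the inner integral contributes at least $r^{t'x_j-o(1)}$.

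By Lemma 3.2, the convexity of $f_j$, and $f_j(0)=-\frac12$, the second term contributes at most $r^{f_j(t')-1/2+o(1)}$ in absolute value. This is negligible in comparison, because $\zeta(t)\le\varphi(t)<tx$. By the assumption on $\nu$, it follows that w.h.p. (15) is at least $r^{tx-\delta/2}$ for every $j\in J$.

Call $j\in J$ *bad* if (15) is at least $r^{tx-\delta/2}$ while $|M^\nu_{1j}|\le r^{tx-1/2-\delta}$. Condition on all entries except $B_{1j}=B_{j1}$. By monotonicity, the values that make $j$ bad form a set of Lebesgue measure at most $2r^{-1/2-\delta/2}$. The density of $B_{1j}$ is at most $C\sqrt r$. So $j$ is bad with conditional probability at most $Cr^{-\delta/2}$.

By Markov's inequality, w.h.p. at least half of the indices in $J$ satisfy $|M^\nu_{1j}|>r^{tx-1/2-\delta}$. By invariance under sign conjugation, the signs of the entries $M^\nu_{1j}$, $j\neq1$, are independent and uniform given their absolute values and the diagonal of $B$. Hence w.h.p. at least a third of these large entries are positive. The claim follows from (10). ∎

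## B Proofs of the Results in Section 4

### B.1 Proof of Theorem 4.3

**Approximation of the scores.** Put $\nu_j=\gamma_j\mu^j/\sum_i\gamma_i\mu^i$. Since $\mu\ge\lambda$, this sequence is nondecreasing on $0\le j\le k$. The measure $\nu$ with mass $\nu_j$ at $j/(\kappa\sqrt L)$ therefore satisfies the hypothesis of Lemma 3.3. By (1), the GPR orders the vertices according to
$$S_v=a_v^T\tilde Ma_s+\sum_j\nu_j\Delta^{(j)}_{sv},\qquad\tilde M=\sum_j\nu_j\,\Pi(I+H/\kappa)^j .$$

Let $H'=\kappa\log(I+H/\kappa)$. Since $\|H\|\prec1$ and $\kappa\ge cr$, Lemma 3.1 gives $\|H'-\Pi B\Pi\|\prec r^{-1/2}$. By part 3 of Lemma 3.2,
$$\|\tilde M-M^\nu\|_F\le r^{1/2+\zeta(t)+o(1)},\qquad\|\tilde M\|_F\le r^{1+\zeta(t)+o(1)}.$$
Now average over the seed alone. By part 2 of Lemma 3.1 and $\varepsilon^2\le1/r$, each of
$$\mathbb E_s\|(\tilde M-M^\nu)e_{i(s)}\|^2,\qquad\mathbb E_s\|\tilde M\delta_s\|^2,\qquad\varepsilon^2\,\mathbb E_s\|\tilde Ma_s\|^2$$
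is at most $r^{2\zeta(t)+o(1)}$. We also have
$$a_v^T\tilde Ma_s=\tilde M_{i(v),i(s)}+e_{i(v)}^T\tilde M\delta_s+\delta_v^T\tilde Ma_s .$$
Markov's inequality and $\max_v\|\delta_v\|\le C\varepsilon$ now give, w.h.p.,
$$\max_v\bigl|a_v^T\tilde Ma_s-M^\nu_{i(s),i(v)}\bigr|\le r^{\zeta(t)+o(1)}.\tag{16}$$
This derivation is also valid for $t=0$.

For $j\le k/2$, monotonicity gives $\nu_j\le2/k$. Hence $\|\sum_j\nu_j\Delta^{(j)}\|\le Cm/k$. Row $s$ of this matrix has at most $Cm^2/k^2=o(m)$ entries of absolute value greater than $1$.

The index $i(s)$ is independent of $B$, whose law is invariant under permutations. We may therefore take $i(s)=1$. In summary, w.h.p., all but $o(m)$ vertices satisfy
$$S_v=M^\nu_{1,i(v)}+O\bigl(1+r^{\zeta(t)+o(1)}\bigr).\tag{17}$$
In particular, $v^*$ satisfies (17) w.h.p. In the rest of the proof we discard the exceptional vertices, and we put $x(t)=(\varphi(t)+\frac12)/t$.

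**Upper bound on the rank.** Let $0<t<\sqrt2$. Then $\max\{0,\zeta(t)\}<\varphi(t)$ and $x(t)=(t+1/t)/2$. By (17) and Lemma 3.2, the scores in the seed's block equal $r^{\varphi(t)+o(1)}$. The scores in a block $j\ne1$ are at most $r^{tx_j-1/2+o(1)}+r^{\varphi(t)-c}$. Thus only blocks with $x_j\ge x(t)-o(1)$ can compete with the seed's block.

If $t<\sqrt2-1$, then $x(t)>\sqrt2$. There are no such blocks, and the recall tends to one. If $\sqrt2-1<t<\sqrt2$, then (10) gives
$$\mathcal R\le mr^{1-x(t)^2/2+o(1)}=mr^{\rho(t)+o(1)}.$$

**Lower bound on the rank.** For every finite $t>\sqrt2-1$, we have $x(t)<\sqrt2$. Take $x\in(x(t),\sqrt2)$ and $0<\delta<t(x-x(t))$. By Lemma 3.3, at least $r^{1-x^2/2-\delta}$ blocks have $M^\nu_{1j}\ge r^{\varphi(t)+c}$.

Both $S_{v^*}$ and the error in (17) are at most $r^{\varphi(t)+o(1)}$. So the vertices of these blocks precede $v^*$. Letting $x\downarrow x(t)$ gives $\mathcal R\ge mr^{1-x(t)^2/2-o(1)}$. This matches the upper bound when $t<\sqrt2$. For every finite $t>\sqrt2-1$, it shows that the expected recall $\mathbb P(\mathcal R\le m)$ tends to zero. ∎

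### B.2 Proof of Theorem 4.4

Put $b=\sqrt{2L}$. Let $\xi_1>\xi_2>\cdots$ be the diagonal entries of $B$, located at indices $j_1,j_2,\dots$, and let $X$ be the off-diagonal part. In decreasing order of eigenvalue, let $(\eta_l,\psi_l)$ be the eigenpairs of $B$, and let $(\tilde\eta_l,\tilde\psi_l)$ be those of $H$ on $u^\perp$.

Define $b'$ by $\bar\Phi(b')=1/r$, and put $y_l=b(b'-\xi_l)$. By classical extreme value theory, $b'=b-o(1)$, and $(y_l)$ converges to $(\log\Gamma_l)$ in finite-dimensional distributions.

The function $\bar\Phi$ is log-concave, and its hazard rate at $b'$ is at most $b'+1/b'\le b$ for large $r$. Thus $\mathbb E\#\{l:y_l\le y\}\le e^y$ for $y\ge0$. Integrating, we get, for every $\alpha>1$,
$$\mathbb E\sum_le^{-\alpha\max\{y_l,y\}}\le C_\alpha e^{-(\alpha-1)y}.\tag{18}$$

**Step 1: the top eigenpairs of $B$.** Let $J=\{j:B_{jj}\ge0.9b\}$. W.h.p., $|J|\le r^{1/5}$. Let $B_c$ be the principal submatrix of $B$ on $J^c$, and let $Y=X_{J^c,J}$. For $\eta\ge0.95b$, the matrix $G(\eta)=(\eta-B_c)^{-1}$ is positive definite, with norm at most $C/b$. Define
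$$\Sigma(\eta)=X_{JJ}+Y^TG(\eta)Y,\qquad\vartheta=\beta^2r^{-1}\operatorname{tr}G(b)=O(1/b).$$
Given $B_c$ and the diagonal of $B$, the entries of $\Sigma(b)-\vartheta I$ are centered, with variance $O(1/r)$. Hence this matrix has norm at most $b^{-2}$ w.h.p. By the resolvent identity,
$$\|\Sigma(\eta)-\vartheta I\|\le C(1+|\eta-b|)/b^2 .$$
If $\eta_l\ge0.95b$, the inertia formula for Schur complements shows that $\eta_l$ is the $l$th eigenvalue of $\operatorname{diag}(B_{jj})_{j\in J}+\Sigma(\eta_l)$. Therefore
$$|\eta_l-\xi_l-\vartheta|\le C(1+|\eta_l-b|)/b^2\le C/b .\tag{19}$$

Now fix $l$. Weyl's inequality gives $\eta_l=b+O(1)$, so the error in (19) is $O(b^{-2})$. In contrast, the gaps adjacent to $\xi_l$ have order $1/b$ in probability.

The restriction $\psi_l|_J$ is an eigenvector of the reduced matrix above, and $\psi_l|_{J^c}=G(\eta_l)Y\psi_l|_J$ has norm $O(1/b)$. After a choice of sign, it follows that $\psi_l|_J=e_{j_l}+O_{\mathbb P}(1/b)$.

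Next, $G(\eta)=\eta^{-1}(I+G(\eta)B_c)$. The conditional mean of $\|B_cYe_{j_l}\|^2$ is $\beta^2\|B_c\|_F^2/r=O_{\mathbb P}(1)$. Consequently,
$$\psi_l|_{J^c}=b^{-1}Ye_{j_l}+O_{\mathbb P}(b^{-2}).\tag{20}$$

**Step 2: the top eigenpairs of $H$.** Recall that $\|H-\Pi B\Pi\|\prec r^{-1/2}$. By interlacing, $\tilde\eta_l\le\eta_l+r^{-1/2+o(1)}$ for every $l$.

Sign invariance gives $\mathbb E(u^T\psi_l)^2=1/r$. So, for fixed $l$, the vector $\Pi\psi_l$ is an approximate eigenvector of $H$ for $\eta_l$, with residual at most $r^{-1/2+o(1)}$. This is much smaller than the gaps. Hence, for fixed $l$ and a suitable sign,
$$|\tilde\eta_l-\eta_l|+\|\tilde\psi_l-\psi_l\|\prec r^{-1/2}.\tag{21}$$

Call $l$ *high* if $\tilde\eta_l\ge0.96b$. For every $l$, we have $\|(B-\tilde\eta_l)\tilde\psi_l\|\le\|Bu\|+o(1)\le C$ w.h.p. Since $\|X\|\le c_0$, the same bound holds with $B$ replaced by its diagonal. It follows that
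$$\|\tilde\psi_l|_{J^c}\|\le C/b\qquad\text{for all high }l .\tag{22}$$

**Step 3: the weights.** Put
$$\omega_l=\Bigl(\frac{\kappa+\tilde\eta_l}{\kappa+\tilde\eta_1}\Bigr)^k,\qquad h_l(v)=\frac{b\sqrt r}\beta\,a_v^T\tilde\psi_l .$$
By (1), an increasing affine function of $z_v^{(k)}$ equals $\sum_l\omega_lh_l(s)h_l(v)+o(1)$, uniformly in $v$.

We have $k/(\kappa b)\to t/\sqrt2$. By (19) and (21), for fixed $l$,
$$\omega_l=e^{-(t/\sqrt2)(y_l-y_1)}+o_{\mathbb P}(1),$$
where the exponential is read as $\mathbf 1\{l=1\}$ if $t=\infty$. Thus the weights are asymptotically functions of the diagonal of $B$, and they converge jointly in law to $(w_l)$.

Fix $\alpha\in(1,t/\sqrt2)$. W.h.p., $\omega_l\le e^{-\alpha b(\tilde\eta_1-\tilde\eta_l)}$ for all $l$. For high $l$, (19) then gives $\omega_l\le Ce^{\alpha(y_1-y_l)}$. By (18), the sum of $\omega_l$ over high $l>\ell$ tends to zero in probability as $n\to\infty$ and then $\ell\to\infty$.

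For the other indices, $\tilde\eta_l\le\min\{\xi_l+C,\,0.96b\}$. Applying (18) with $y=0.04b^2$ shows that their total weight is at most $r^{-c}$ w.h.p.

**Step 4: the rank.** Let $v$ be uniform on $V$. By part 2 of Lemma 3.1, $\mathbb E_v(\delta_v^T\tilde\psi_l)^2\le C\varepsilon^2/r$. Also, $b\varepsilon\to0$. Hence $\mathbb E_v[h_l(v)^2;\,i(v)\notin J]$ is at most $Cb^2$ for all $l$. By (22), it is at most $C$ for high $l$.

Each of $s$, $v^*$ and an independent vertex $v$ is uniform on $V$, and w.h.p. none of their blocks is in $J$. By Cauchy–Schwarz and Step 3, the terms with $l>\ell$ in the scores of $v^*$ and $v$ are negligible in probability, as $n\to\infty$ and then $\ell\to\infty$.

For $i\notin J$ and $l\le\ell$, put $g_{il}=\sqrt r\,X_{ij_l}/\beta$. Given the diagonal of $B$, these are i.i.d. standard Gaussians. By (20), (21) and the bound on $\delta_v$, we have $h_l(v)=g_{i(v),l}+o_{\mathbb P}(1)$ for any uniformly distributed vertex $v$.

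Write $g_l=g_{i(s),l}$. The truncated score of $v^*$ is $\sum_{l\le\ell}\omega_lg_l^2+o_{\mathbb P}(1)$. By the law of large numbers over the blocks, the empirical distribution of all truncated scores is asymptotically $N(0,\sum_{l\le\ell}\omega_l^2g_l^2)$.

Since $\omega_1=1$, this variance is at least $g_1^2$. So errors that are small in probability change the fraction of scores above that of $v^*$ by an amount that is small in probability. Letting $n\to\infty$ and then $\ell\to\infty$ gives the stated law. For $t=\infty$, it is $\bar\Phi(|g_1|)$, which is uniform on $[0,1/2]$. ∎

### B.3 Proof of Theorem 4.1

By passing to subsequences, assume that $k/k_*\to t\in[0,\infty]$.

For part 1, we have $t<\sqrt2-1$. Apply (16) with $\nu$ a point mass. Since $k\ge\log n$ and $\varepsilon\to0$, we have $\|\Delta^{(k)}\|\le1/n\le r^{\zeta(t)}$ w.h.p., so there are no exceptional vertices. By Lemma 3.2, every vertex in the seed's block has score $r^{\varphi(t)+o(1)}$. Every other score is at most $r^{\max\{\sqrt2t-1/2,\,\zeta(t)\}+o(1)}$. The latter exponent is strictly smaller, which proves exact recovery.

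Part 2 follows from Theorem 4.3 when $t<\infty$. When $t=\infty$, it follows from Theorem 4.4, because $m/n\to0$. ∎

### B.4 Proof of Proposition 4.2

For fixed $r$, we have $\|H\|=O_{\mathbb P}(1)$ and $\kappa=\Theta(\sqrt{nd})$. If $k/\kappa\to0$, the bracket in (1) equals $\Pi_{i(s),i(v)}+o_{\mathbb P}(1)$, uniformly in $v$. This gives exact recovery.

Suppose that $k/\kappa\to\infty$. Along a subsequence, $\beta$ converges to a positive limit. Then $\Pi B\Pi$ converges in law to a matrix that has a density on the symmetric operators on $u^\perp$. Almost surely, the top eigenvalue of this limit is simple, and its eigenvector has distinct nonzero coordinates.

Let $\psi$ be the top eigenvector of $\Pi B\Pi$ on $u^\perp$, and let $\tilde\eta_1$ be the top eigenvalue of $H$ on $u^\perp$. Divide the bracket in (1) by $(1+\tilde\eta_1/\kappa)^k$, which is at least $2^{-k}$ w.h.p. By Lemma 3.1, the result is $\psi_{i(s)}\psi_{i(v)}+o_{\mathbb P}(1)$, uniformly in $v$.

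Since $\psi\perp u$, its largest coordinate is positive and its smallest is negative. Up to an event of vanishing probability, exact recovery therefore holds precisely when $i(s)$ is one of these two indices. This has probability $2/r$. ∎
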